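# A uniform gap in the $R$-linear convergence of the Barzilai and Borwein gradient method

Claude

*Autonomous unpublished manuscript*

For strictly convex quadratics with condition number $\kappa>1$, the Barzilai and Borwein (BB) gradient method is known to converge $R$-linearly with the sharp worst-case factor $\rho=(\kappa-1)/(\kappa+1)$. In any dimension and from any starting point, we bound the relative gradient norm by $C\hat\rho^{\,k-\ell}\rho^{\ell}$, where $\hat\rho=(9\kappa-9)/(9\kappa+11)<\rho$ and $C$ depends only on $\kappa$. Here $\ell$ is at most the length of the longest run of consecutive stepsizes in the middle two-thirds of the spectral interval. We deduce that rounding improves the worst case. If the stepsizes are rounded to the nearest multiple of a sufficiently small $\sigma>0$, and no sum of two distinct eigenvalues is a multiple of $\sigma$, then the method converges with factor $\hat\rho$ from every starting point. With exact stepsizes, the factor $\hat\rho$ holds unless the stepsizes come exponentially close to a midpoint of two eigenvalues infinitely often. For almost every starting point it holds along a subsequence.

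*Keywords*: gradient method; $R$-linear convergence; strictly convex quadratic; worst-case rate; rounded stepsize.

## 1. Introduction

We study the quadratic problem
$$\min f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$
where $A$ is a real symmetric positive definite matrix of any order. Its distinct eigenvalues are $\lambda_1<\cdots<\lambda_n$, with $n\ge2$, and $\kappa=\lambda_n/\lambda_1$. Write $g_k=\nabla f(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Starting from $x_0\ne x_1$, the method of Barzilai & Borwein (1988) computes
$$x_{k+1}=x_k-\alpha_k^{-1}g_k, \tag{1.2}$$
with the stepsize
$$\alpha_k=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}}. \tag{1.3}$$

Raydan (1993) proved that this iteration converges in every dimension, and Dai & Liao (2002, Theorem 2.5) proved that the convergence is $R$-linear. The latter authors doubted that their kind of analysis could give a better rate than that of the steepest descent method, whose worst-case factor is
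$$\rho=\frac{\kappa-1}{\kappa+1}$$
(see Akaike, 1959). Azmi & Kunisch (2020) extended $R$-linear convergence to Hilbert spaces. Li & Sun (2021) obtained the factor $1-1/\kappa$, together with a trajectory whose factor is exactly $\rho$. Yang & Yuan (2026a) then proved that $\limsup\|g_k\|^{1/k}\le\rho$ for every trajectory, so that $\rho$ is the sharp worst-case factor. Their Lyapunov identity (Yang & Yuan, 2026b) records an additional gain at each step. This gain vanishes at the midpoint of the spectral interval, and so it gives no better factor if most stepsizes are near that point.

Faster convergence is known in low dimensions. For $n=2$ it is superlinear apart from an exceptional set (Barzilai & Borwein, 1988; Dai, 2013), and Gu (2026) characterized superlinear convergence for three unequally spaced eigenvalues. On the other hand, Li *et al.* (2026) found, in every dimension at least four, an open set of problems and starting points with only linear convergence. They also remarked that numerical errors may drive the iterates away from an unstable slow example.

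In this paper, we show that there is a gap below $\rho$ whose size depends neither on the dimension nor on the interior eigenvalues. Define
$$\hat\rho=\frac{9\kappa-9}{9\kappa+11}=\frac{\hat\kappa-1}{\hat\kappa+1},\qquad \hat\kappa-1=\tfrac9{10}(\kappa-1). \tag{1.4}$$
We prove that every trajectory obeys the factor $\hat\rho$, except for a loss that is charged to a single run of consecutive central stepsizes, however many such runs occur (Theorem 2.7 in Section 2). Small errors in the stepsizes are allowed.

In Section 3 we bound the length of this run. Suppose that $\alpha_k$ is rounded to the nearest multiple of a sufficiently small $\sigma>0$, the other operations being exact. If no $\lambda_i+\lambda_l$ with $i<l$ is a multiple of $\sigma$, then $\|g_k\|\le C\hat\rho^{\,k}\|g_1\|$ for *all* starting points (Theorem 3.3). For exact stepsizes, we bound the loss in terms of the distance of the stepsizes from the midpoints $(\lambda_i+\lambda_l)/2$ (Theorem 3.4). We also show that $\liminf\|g_k\|^{1/k}\le\hat\rho$ for almost every starting point (Theorem 3.5). We do not prove this last statement with the upper limit; see Section 4.

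## 2. Convergence analysis

Norms are Euclidean. Put $\bar\lambda=(\lambda_n+\lambda_1)/2$, $h=(\lambda_n-\lambda_1)/2$ and $\omega=\lambda_1/h=2/(\kappa-1)$, so that
$$\rho=\frac1{1+\omega},\qquad\hat\rho=\frac{0.9}{0.9+\omega}.$$
Throughout this section, $\{x_k\}$ is generated by (1.2) with stepsizes satisfying
$$\left|\alpha_k-\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}}\right|\le\sigma,\qquad 0\le\sigma\le\sigma_0\min\{\lambda_1,h\}. \tag{2.1}$$
The BB method is the case $\sigma=0$. Two absolute constants, $\varepsilon_0\in(0,10^{-2}]$ and $\delta\in(0,10^{-3}]$, will be fixed in the proofs below, independently of each other. We set
$$\sigma_0=\min\{\varepsilon_0/10,\ \delta\},\qquad \varepsilon=\varepsilon_0\min\{1,\omega\}.$$
Thus $\sigma/h\le\min\{\varepsilon/10,\delta\}$. In this section, $C$ denotes constants that depend only on $\kappa$. Our bounds are trivial once a gradient vanishes, so we assume that the gradients under consideration are nonzero.

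Let $Z=(A-\bar\lambda I)/h$. Its eigenvalues are $-1=z_1<\cdots<z_n=1$. Let $p_i^k$ be the fraction of $\|g_k\|^2$ that lies in the $i$th eigenspace, and define
$$t_k=\frac{\alpha_k-\bar\lambda}{h},\qquad u_k=g_k\prod_{j=1}^{k-1}\frac{\alpha_j}{h}.$$
Since $y_k=As_k$ and $s_k$ is parallel to $g_k$, we have for $k\ge1$
$$u_{k+1}=(t_kI-Z)u_k,\qquad \Big|t_{k+1}-\sum_ip_i^kz_i\Big|\le\frac\sigma h,\qquad |t_k|\le1+\frac\sigma h. \tag{2.2}$$

We begin with a boundedness result. Its proof is the induction of Raydan (1993) and Dai & Liao (2002), carried out over spectral bands as in Azmi & Kunisch (2020).

LEMMA 2.1 Let $B$ be symmetric with spectrum in $[\mu_1,\mu_2]$, where $\mu_1>0$. Suppose that $w_{j+1}=(I-B/\beta_j)w_j$, where $\beta_1\ge0.9\mu_1$ and $\beta_{j+1}\ge0.9\,w_j^TBw_j/w_j^Tw_j$. Then $\|w_j\|/\|w_1\|$ is bounded by a constant that depends only on $\mu_2/\mu_1$.

*Proof.* Let $\|w_1\|=1$ and $\Lambda=2\mu_2/\mu_1$. One step multiplies each eigencomponent by a number of modulus at most $\Lambda$. Let $D(j,\tau)$ be the squared norm of the part of $w_j$ that belongs to eigenvalues at most $\tau$. Since $\beta_j\ge\mu_1/2$, we have $D(j,\mu_1)\le1$.

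Suppose that $D(j,\tau)\le K$ for all $j$, where $K\ge1$, and put $E_j=D(j,\frac43\tau)-D(j,\tau)$. If $E_j\ge3K$, the Rayleigh quotient of $w_j$ is at least $\frac34\tau$. Then $\beta_{j+1}\ge\frac23\tau$, and hence $E_{j+2}\le E_{j+1}$. If $E_j<3K$, then $E_{j+2}\le3K\Lambda^4$. As $E_1,E_2\le\Lambda^2$, induction gives $E_j\le3K\Lambda^4$ for all $j$. Therefore $D(j,\frac43\tau)\le4\Lambda^4K$. After $\lceil\log(\mu_2/\mu_1)/\log\frac43\rceil$ such stages, the whole spectrum is covered. □

Recurrence (2.2) is unchanged when $A$ is translated, a fact also used by Li *et al.* (2026). Applying Lemma 2.1 to two nearly singular translates gives much more than boundedness.

LEMMA 2.2 For $1\le j\le k$ and either choice of sign,
$$\|u_k\|\le C\|u_j\|\prod_{i=j}^{k-1}(1+\varepsilon\pm t_i). \tag{2.3}$$

*Proof.* Take $B=(1+\varepsilon)I\pm Z$ and $\beta_i=1+\varepsilon\pm t_i$. The spectrum of $B$ lies in $[\varepsilon,2+\varepsilon]$, and $I-B/\beta_i=\pm(t_iI-Z)/\beta_i$. By (2.2) and $\sigma/h\le\varepsilon/10$, Lemma 2.1 applies to the sequence that starts from $u_j$. □

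The next lemma converts bounds on $u_k$ into bounds on $g_k$.

LEMMA 2.3 Let $j<k$, $\gamma>0$ and $0\le\eta<\omega$. Suppose that $1+\eta+t_i>0$ for $j\le i<k$, and that
$$\|u_k\|\le K\|u_j\|\min\Big\{\gamma^{k-j},\ \prod_{i=j}^{k-1}(1+\eta+t_i)\Big\}.$$
Then
$$\|g_k\|\le K\Big(\frac{\gamma}{\gamma+\omega-\eta}\Big)^{k-j}\|g_j\|.$$

*Proof.* Let $\Gamma$ be the geometric mean of the numbers $1+\eta+t_i$. We have $\alpha_i/h=(\omega-\eta)+(1+\eta+t_i)$. Since the geometric mean is superadditive, the geometric mean of the numbers $\alpha_i/h$ is at least $\omega-\eta+\Gamma$. The result follows from
$$\frac{\min\{\gamma,\Gamma\}}{\omega-\eta+\Gamma}\le\frac{\gamma}{\omega-\eta+\gamma}.\qquad□$$

Take $\eta=\varepsilon\le\omega/100$ and note that $0.89/0.99<0.9$. Lemmas 2.2 and 2.3 then show that
$$\|u_k\|\le C\,(0.89)^{k-j}\|u_j\|\quad\Longrightarrow\quad\|g_k\|\le C\hat\rho^{\,k-j}\|g_j\|. \tag{2.4}$$

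We now distinguish iterations by the weight of the middle of the spectrum,
$$m_k=\sum_{|z_i|<7/9}p_i^k.$$
Whenever this weight is not small, the whole preceding trajectory has been fast. The proof adds a third point to the weighted mean over two endpoints that was used by Yang & Yuan (2026a).

LEMMA 2.4 If $m_k>\delta$, then $\|g_k\|\le C\hat\rho^{\,k}\|g_1\|$.

*Proof.* Among the eigenvalues $z_i\in(-\frac79,\frac79)$, let $c$ maximize $\prod_{j<k}|z_i-t_j|$. By (2.2),
$$\|u_k\|\le\delta^{-1/2}\|u_1\|\prod_{j<k}|c-t_j|.$$
Take a weighted geometric mean of this inequality and the two inequalities (2.3). For any nonnegative weights with sum one, we obtain $\|u_k\|\le C\|u_1\|\prod_{j<k}\phi_\varepsilon(t_j)$, where
$$\phi_\varepsilon(t)=(1+\varepsilon+t)^{\theta_1}\,|c-t|^{\theta_2}\,(1+\varepsilon-t)^{\theta_3}.$$
By symmetry, assume that $c\ge0$. We choose the weights so that $\phi_0\le\frac89$ on $[-1,1]$.

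(i) If $c\le0.3$, take $(\theta_1,\theta_2,\theta_3)=(\frac13,\frac13,\frac13)$. Then
$$\phi_0^3\le c+|t|(1-t^2)\le0.3+\tfrac2{3\sqrt3}<0.69<(\tfrac89)^3.$$

(ii) If $0.3<c\le\frac23$, take $(\frac12,\frac13,\frac16)$. For $t\le c$, the arithmetic–geometric mean inequality gives $\phi_0\le(2+c)/3\le\frac89$. For $t\ge c$,
$$\phi_0^6\le8(t-c)^2(1-t)\le\tfrac{32}{27}(0.7)^3<0.41<(\tfrac89)^6.$$

(iii) If $\frac23<c\le\frac79$, take $(\frac12,\frac12,0)$. Then $\phi_0\le(1+c)/2\le\frac89$ for $t\le c$, and $\phi_0^2\le2(1-c)<(\frac89)^2$ for $t\ge c$.

Since $\frac89<0.89$, uniform continuity allows us to choose $\varepsilon_0$ so that $\phi_\varepsilon(t)\le0.89$ whenever $\varepsilon\le\varepsilon_0$ and $|t|\le1+\varepsilon$. Now apply (2.4). □

It remains to treat the iterations with $m_k\le\delta$. Put $H(t)=(7+9t)/(7-9t)$ and
$$\mathcal R=\Big\{(v,w):\ |v|,|w|\le\tfrac{35}{54},\quad \tfrac1{16}\le H(v)/H(w)\le16\Big\}.$$
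Note that $\frac{35}{54}<\frac23$ and $H(\pm\frac{35}{54})=11^{\pm1}$. The following lemma is the main step. It says that the stepsizes cannot enter $\mathcal R$ while the middle weight is small. For three eigenvalues, a related property of small neighbourhoods of the fixed points appears in Gu (2026, Lemma 2).

LEMMA 2.5 The absolute constant $\delta$ can be chosen so that $m_k\le\delta$ and $(t_{k+1},t_{k+2})\in\mathcal R$ imply $(t_k,t_{k+1})\in\mathcal R$.

*Proof.* Suppose that there are counterexamples, possibly with different matrices, for a sequence of values $\delta\to0$. Recall that $\sigma/h\le\delta$. Along a subsequence, $(t_k,t_{k+1},t_{k+2})\to(t,v,w)$, and the measures with masses $p_i^k$ at the points $z_i$ converge weakly to a probability measure $p$. This measure is supported on $[-1,-\frac79]\cup[\frac79,1]$. We have $|t|\le1$, $(v,w)\in\mathcal R$ and, by (2.2),
$$\int(z-v)\,dp=0,\qquad\int(z-t)^2(z-w)\,dp=0. \tag{2.5}$$
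A contradiction will follow if we show that
$$|t|<\tfrac{35}{54},\qquad \tfrac1{16}<H(t)/H(v)<16. \tag{2.6}$$

Multiply all the variables by $\frac97$. The two intervals become $[-\frac97,-1]$ and $[1,\frac97]$, and $H(t)$ becomes $(1+t)/(1-t)$. By reflection, assume that $v\ge w$. Then $K=(H(v)/H(w))^{1/2}$ lies in $[1,4]$.

By the first equation in (2.5), the measure $|z-v|\,dp$ gives the same positive mass to the two intervals. By the second, the function $(z-t)^2(z-w)/(z-v)$ has the same average over both with respect to this measure. It therefore takes equal values at some $z_-\in[-\frac97,-1]$ and $z_+\in[1,\frac97]$. This means that
$$|t-z_-|=q\,|z_+-t|,\qquad q^2=\frac{v-z_-}{w-z_-}\cdot\frac{z_+-w}{z_+-v}.$$
Since $z_-\le-1$ and $z_+\ge1$, we have $1\le q\le K$. When $q>1$, one solution for $t$ is $z_++(z_+-z_-)/(q-1)$. It is at least $\frac53$, which is excluded by $|t|\le\frac97$. Hence $t=(z_-+qz_+)/(1+q)$, and
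$$-\frac17\le t\le\frac{-1+9K/7}{1+K}.$$
Applying $H$ gives
$$\frac34\le H(t)\le\frac{8K}{7-K}\le\frac{32}3<11,$$
which proves the first part of (2.6). Moreover,
$$\frac{H(v)}{H(t)}\le\frac{44}3<16,\qquad \frac{H(t)}{H(v)}=\frac{H(t)}{K^2H(w)}\le\frac{88}{K(7-K)}\le\frac{44}3<16.$$
This proves the second part. □

We call the index $k$ *locked* if $m_k\le\delta$ and $(t_k,t_{k+1})\in\mathcal R$. A *locked run* is a set of consecutive locked indices. At a locked index, each of the two outer intervals $[-1,-\frac79]$ and $[\frac79,1]$ carries weight at least $\frac1{20}$. Indeed, if $P$ is the weight of the left one, then (2.2) gives
$$\tfrac23\ge\sum_ip_i^kz_i\ge\tfrac79-\tfrac{16}9P-\tfrac{14}9\delta,$$
and the right one is treated in the same way.

LEMMA 2.6 Let $j\le k$.

(a) If $j,\ldots,k$ are locked, then $\|g_k\|\le\sqrt{20}\,\rho^{k-j}\|g_j\|$.

(b) If $(t_i,t_{i+1})\notin\mathcal R$ for $j\le i\le k$, then $\|g_k\|\le C\hat\rho^{\,k-j}\|g_j\|$.

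*Proof.* (a) On the left outer interval we have $|z-t_i|\le1+t_i$, and on the right one $|z-t_i|\le1-t_i$. The bound on the weights at index $k$ gives
$$\|u_k\|\le\sqrt{20}\,\|u_j\|\prod_{i=j}^{k-1}(1\pm t_i)$$
for both signs. The geometric mean of these two bounds gives $\|u_k\|\le\sqrt{20}\|u_j\|$. Apply Lemma 2.3 with $\gamma=1$ and $\eta=0$.

(b) We first show that
$$(1-v^2)(1-w^2)<0.62\quad\text{for }(v,w)\in[-1,1]^2\setminus\mathcal R. \tag{2.7}$$
This is clear if $|v|$ or $|w|$ exceeds $\frac{35}{54}$. Otherwise $H(v)$ and $H(w)$ lie in $[\frac1{11},11]$ and differ by a factor greater than 16, so $v$ and $w$ have opposite signs. Put $S=|v|+|w|$ and $P=|vw|$. The inequality $H(|v|)H(|w|)>16$ reads
$$S>\tfrac{35}{51}+\tfrac{135}{119}P\ge0.686+1.134P.$$
The left side of (2.7) equals $(1+P)^2-S^2$. If $P\ge0.22$, it is at most $(1-P)^2<0.61$. If $P\le0.22$, it is at most $(0.314-0.134P)(1.686+2.134P)$, which increases on $[0,0.22]$ and stays below $0.614$. This proves (2.7).

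Since $0.62<(0.89)^4$, we may decrease $\varepsilon_0$ so that
$$\big((1+\varepsilon)^2-v^2\big)\big((1+\varepsilon)^2-w^2\big)\le(0.89)^4$$
whenever $\varepsilon\le\varepsilon_0$, $|v|,|w|\le1+\varepsilon$ and $(v,w)\notin\mathcal R$. Take the geometric mean of the two bounds (2.3) and group consecutive factors in pairs. We obtain $\|u_k\|\le C(0.89)^{k-j}\|u_j\|$, and (2.4) applies. □

These lemmas combine to give the main estimate.

THEOREM 2.7 Let $\{x_k\}$ be generated by (1.2) and (2.1) from any starting points. Let $\ell_k$ be the length of the longest locked run in $\{1,\ldots,k\}$. Then
$$\|g_k\|\le C\,\hat\rho^{\,k-\ell_k}\rho^{\,\ell_k}\|g_1\|\quad\text{for all }k\ge1, \tag{2.8}$$
where $C$ depends only on $\kappa$. In particular, (2.8) remains true if $\ell_k$ is replaced by the length of the longest run among $\alpha_1,\ldots,\alpha_k$ that lies in $(\bar\lambda-\frac23h,\ \bar\lambda+\frac23h)$.

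*Proof.* Let $k_1$ be the last index $i\le k$ with $m_i>\delta$, or let $k_1=1$ if there is none. Lemma 2.4 gives $\|g_{k_1}\|\le C\hat\rho^{\,k_1}\|g_1\|$.

For $k_1<i<k$, Lemma 2.5 shows that $i$ is locked whenever $i+1$ is. Hence there is $k_2\in[k_1,k]$ such that the indices in $(k_1,k_2]$ are locked, while $(t_i,t_{i+1})\notin\mathcal R$ for $k_2<i\le k$. Apply Lemma 2.6(a) to the first range and Lemma 2.6(b) to the second. Each of the at most two connecting steps multiplies the gradient norm by at most $2\kappa$. Therefore
$$\|g_k\|\le C\hat\rho^{\,k}(\rho/\hat\rho)^{k_2-k_1}\|g_1\|.$$
Since $k_2-k_1\le\ell_k$ and $\hat\rho<\rho$, this gives (2.8). The last statement holds because $|t_i|<\frac23$ at locked indices. □

## 3. Rounded and exact stepsizes

In this section, we estimate the length of a locked run. Constants may now depend on the spectrum of $A$, but not on the starting points. Given eigenvalues $z_-\le-\frac79$ and $z_+\ge\frac79$ of $Z$, put
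$$\bar z=\frac{z_-+z_+}2,\qquad\psi(t)=\log\frac{t-z_-}{z_+-t}.$$
Then $|\bar z|\le\frac19$ and $\psi$ is odd about $\bar z$. On $[-\frac23,\frac23]$ we have $|\psi|\le\log15$ and $2\le\psi'\le18$.

The next lemma concerns a perturbed form of the logarithmic recurrence for the two-dimensional BB method (Barzilai & Borwein, 1988; Dai, 2013).

LEMMA 3.1 Let $N\ge1$. Suppose that $t_j,\tau_j\in[-\frac23,\frac23]$ for $k\le j\le k+N$, and that
$$\psi(\tau_{j+1})=\psi(\tau_j)-2\psi(t_j),\qquad k\le j<k+N. \tag{3.1}$$
Put $\eta_j=\psi(t_{j+1})-\psi(\tau_j)$. Then
$$|\psi(t_k)|\le1.84\max_{k\le j<k+N}|\eta_j|+5\cdot2^{-N/2}. \tag{3.2}$$

*Proof.* Define $\nu_0=1$, $\nu_1=\frac12$ and $\nu_{j+1}=\frac12(\nu_j-\nu_{j-1})$. Induction on $N$ gives
$$\psi(t_k)=-\sum_{j=0}^{N-1}\nu_{j+1}\eta_{k+j}+\nu_N\psi(t_{k+N})-\tfrac12\nu_{N-1}\psi(\tau_{k+N}).$$
We have $\nu_j=2^{-j/2}\sin((j+1)\varphi)/\sin\varphi$ with $\cos\varphi=\sqrt2/4$, and so $|\nu_j|\le1.07\cdot2^{-j/2}$. This bounds the last two terms together by $5\cdot2^{-N/2}$. Since $|\nu_1|+\cdots+|\nu_4|=\frac{19}{16}$, it also gives $\sum_{j\ge1}|\nu_j|<1.84$. □

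To apply this lemma, let $p_\pm^k$ be the weights at $z_\pm$, and define
$$e_k=1-p_-^k-p_+^k,\qquad\tau_k=\frac{p_-^kz_-+p_+^kz_+}{p_-^k+p_+^k}.$$
Consider a locked run on which $e_k\le2\delta$. By (2.2),
$$|t_{k+1}-\tau_k|\le2e_k+\sigma/h\le5\delta, \tag{3.3}$$
so that $|\tau_k|\le\frac23$. Since $\psi(\tau_k)=\log(p_+^k/p_-^k)$, relation (3.1) holds exactly, and
$$|\eta_k|\le18(2e_k+\sigma/h). \tag{3.4}$$

LEMMA 3.2 Assume (2.1). There are $c>0$ and $T_0$, depending only on the spectrum, with the following property. Every locked run of length $T\ge T_0$ contains a run of length at least $cT$ on which $e_k\le\exp(-cT)$, for one fixed pair $z_-,z_+$. On an infinite locked run, $e_k\to0$, where $z_\pm$ are the outermost eigenvalues of nonzero weight.

*Proof.* Consider two eigenvalues of nonzero weight in the same outer interval. Since $|t_k|<\frac23$, the ratio of the outer weight to the inner one grows at each step by a factor that is bounded away from one. Their order therefore changes at most once. So the run splits into at most $n^2$ parts, on each of which the heaviest eigenvalues $z_-$ and $z_+$ of the two intervals are fixed. Take the middle third of the longest part. There all the other weights in the outer intervals are exponentially small in $T$. Hence $e_k\le2\delta$ there if $T$ is large.

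Discard the last ten indices of this middle third. On the remainder, (3.4) and (3.2) with $N=10$ give
$$|\psi(t_k)|\le1.84\cdot90\,\delta+\tfrac5{32}<\tfrac49.$$
Thus $|t_k-\bar z|\le\frac29$ and $|t_k|\le\frac13$. For an eigenvalue $z\in[0,\frac79)$, it follows that
$$\frac{|z-t_k|}{z_+-t_k}\le\max\Big\{\frac34,\ 1-\frac{z_+-z}2\Big\}<1.$$
The same bound holds for $z\in(-\frac79,0]$ by reflection. Since $p_\pm^k\ge1/(20n)$, the middle weights decay geometrically. They are therefore exponentially small in $T$ on the second half of the remainder, which proves the first statement.

On an infinite run, the heaviest eigenvalues are eventually the outermost ones of nonzero weight. The same two steps then show that $e_k\to0$. □

We can now show that rounding lowers the worst-case factor.

THEOREM 3.3 Let $0<\sigma\le\sigma_0\min\{\lambda_1,h\}$, and assume that no $\lambda_i+\lambda_l$ with $i<l$ is an integer multiple of $\sigma$. In (1.2), let $\alpha_k$ be a multiple of $\sigma$ nearest to the value (1.3). Then there is a constant $C$, depending only on the spectrum and on $\sigma$, such that
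$$\|g_k\|\le C\Big(\frac{9\kappa-9}{9\kappa+11}\Big)^k\|g_1\|$$
for all starting points and all $k\ge1$.

*Proof.* By Theorem 2.7, it suffices to show that the lengths of locked runs are bounded uniformly over all starting points. Suppose that they are not. The numbers $t_k$ lie on a grid of spacing $s=\sigma/h\le10^{-3}$. There are only finitely many pairs $z_-,z_+$. Lemma 3.2 and a diagonal argument therefore give one pair and infinite sequences $t_k,\tau_k\in[-\frac23,\frac23]$ such that (3.1) holds for all $k$, each $t_k$ is a grid point, and
$$|t_{k+1}-\tau_k|\le s/2. \tag{3.5}$$
By assumption, $\bar z$ is neither a grid point nor halfway between two neighbouring grid points.

We first show that $t_k$ takes only two values. Letting $N\to\infty$ in (3.2) gives $|\psi(t_k)|\le1.84\cdot9s$. Hence all $t_k$ and $\tau_k$ lie within $9s$ of $\bar z$. Put $\Psi=\psi/(s\psi'(\bar z))$. Since
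$$\frac{\psi'(t)}{\psi'(\bar z)}=\Big(1-\frac{(t-\bar z)^2}{(z_+-\bar z)^2}\Big)^{-1},$$
we have $1\le s\Psi'\le1.01$ within $9s$ of $\bar z$. A second application of (3.2) and (3.5) gives $|\Psi(t_k)|\le1.84\cdot0.505<1$, so that $|t_k-\bar z|<s$. Thus every $t_k$ is one of the two grid points $t^-<\bar z<t^+$ adjacent to $\bar z$.

Put $a_+=\Psi(t^+)$ and $a_-=-\Psi(t^-)$. These numbers are positive and unequal, and
$$a_++a_-\ge1. \tag{3.6}$$
By reflection, assume that $a_->a_+$. Define $W_k=\Psi(\tau_k)-\Psi((t^-+t^+)/2)$. By (3.5), $|W_k|\le1.01$. Also $W_k\ge0$ if $t_{k+1}=t^+$, and $W_k\le0$ if $t_{k+1}=t^-$. By (3.1),
$$W_{k+1}=\begin{cases}W_k-2a_+,&t_k=t^+,\\ W_k+2a_-,&t_k=t^-.\end{cases}$$
Since $W_k$ is bounded, both values occur infinitely often. Choose $k$ with $t_k=t^-$ and $t_{k+1}=t^+$. Then
$$W_k\ge0,\qquad W_{k+1}\ge2a_->0,\qquad W_{k+2}\ge2a_--2a_+>0.$$
It follows that $t_{k+2}=t_{k+3}=t^+$, and so $W_{k+4}=W_{k+1}-6a_+$. The bound on $W$ now gives $2a_-\le1.01$ and $6a_+\le2.02$. Hence $a_++a_-<0.85$, which contradicts (3.6). □

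For a given matrix, the arithmetic condition in Theorem 3.3 excludes only countably many $\sigma$. It cannot be dropped. If $\bar\lambda$ is a multiple of $\sigma$, the trajectory with $\alpha_1=\bar\lambda$ and $p_1^1=p_n^1=\frac12$ is unaffected by rounding and has factor $\rho$.

We turn to exact stepsizes. Let $\mathcal M=\{(\lambda_i+\lambda_l)/2:\ i<l\}$ and
$$\Delta_k=\lambda_n^{-1}\min_{1\le j\le k}\operatorname{dist}(\alpha_j,\mathcal M).$$

THEOREM 3.4 There are $C,\theta>0$, depending only on the spectrum, such that every trajectory of the BB method (1.2)–(1.3) satisfies
$$\|g_k\|\le C\Delta_k^{-\theta}\hat\rho^{\,k}\|g_1\|\quad\text{whenever }\Delta_k>0. \tag{3.7}$$
Consequently, $\limsup\|g_k\|^{1/k}\le\hat\rho$ unless there is $r<1$ such that $\operatorname{dist}(\alpha_k,\mathcal M)\le r^k$ for infinitely many $k$.

*Proof.* Since $\Delta_k\le1$, we may assume that $\ell_k$ is large. Apply (3.2) and (3.4), with $\sigma=0$, to the run given by Lemma 3.2. At its first index $j$, we obtain $|t_j-\bar z|\le C\exp(-c'\ell_k)$ for some $c'>0$. Thus $\Delta_k\le C\exp(-c'\ell_k)$, and (3.7) follows from (2.8).

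If no $r$ as in the statement exists, then $\operatorname{dist}(\alpha_k,\mathcal M)^{1/k}\to1$. In that case, apply (3.7) to the trajectory restarted at an index after which these distances are positive. □

THEOREM 3.5 Every trajectory of the BB method (1.2)–(1.3) satisfies at least one of the following.

(i) $\liminf\|g_k\|^{1/k}\le\hat\rho$.

(ii) For some $i<l$, the weights $p_i^k$ and $p_l^k$ tend to $\frac12$, and $\alpha_k\to(\lambda_i+\lambda_l)/2$.

Moreover, (i) holds for Lebesgue-almost every pair $(x_0,x_1)$.

*Proof.* Finite termination is included in (i). If $m_k>\delta$ infinitely often, then (i) follows from Lemma 2.4. Otherwise, Lemma 2.5 shows that either no large index is locked, or every large index is locked. In the first case, Theorem 2.7 gives (i). In the second, Lemma 3.2 gives $e_k\to0$. Then (3.2)–(3.4) give $t_k\to\bar z$ and $\tau_k\to\bar z$, which is (ii).

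It remains to show that the second case occurs only on a null set. For almost every $s_0$, the stepsize $\alpha_1$ is not an eigenvalue. By Fubini's theorem, we may fix such an $\alpha_1$ and vary $x_1$. We may also assume that all $p_i^1$ are positive. Then the two extreme components never vanish, so $z_\pm=\pm1$.

In the variables $q_i=p_i/p_n$, $1\le i<n$, the iteration is the rational map
$$F(t,q)=\left(\frac{1+\sum_iq_iz_i}{1+\sum_iq_i},\ \Big(q_i\frac{(z_i-t)^2}{(1-t)^2}\Big)_{i<n}\right).$$
The trajectories in question converge to its fixed point $Q$, given by $t=0$ and $q=(1,0,\ldots,0)$. The eigenvalues of $DF(Q)$ are $(1\pm\sqrt{-7})/2$, of modulus $\sqrt2$, and $z_i^2<1$ for $1<i<n$.

Choose norms in which $DF(Q)$ expands its unstable subspace and contracts its stable one. Let $V$ be the set of points whose orbits remain in a sufficiently small ball about $Q$. The difference of two points of $V$ cannot have a larger unstable part than stable part, since this property would persist and the difference would grow geometrically. So $V$ is a Lipschitz graph over a subset of a space of dimension $n-2$. Its $(n-1)$-dimensional Hausdorff measure is therefore zero.

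We claim that, for each $k$, the rational map $q\mapsto F^k(t_1,q)$ has rank $n-1$ almost everywhere. It suffices to find one point with this rank. On the invariant set $q_2=\cdots=q_{n-1}=0$, use the coordinates $\psi=\log\frac{1+t}{1-t}$ and $Y=-\log q_1$. There $F$ is the invertible linear map $(\psi,Y)\mapsto(Y,Y-2\psi)$. For $j\ge2$, it follows that $\psi(t_j)$ is a constant plus an odd multiple of the initial value of $Y$. We may thus choose $q_1$ so that no $t_j$ equals an eigenvalue of $Z$. Along this orbit, $DF$ is block triangular with invertible diagonal blocks, which proves the claim.

Consequently, the set of $q$ with $F^k(t_1,q)\in V$ for some $k$ is null. Its preimage under $x_1\mapsto q$ is null as well. □

## 4. Some discussions

We have shown that the sharp factor $\rho$ can be replaced by $\hat\rho$ outside a single locked run. Under the conditions of Theorem 3.3, rounding the stepsizes bounds the length of that run for all starting points. The resulting factor is smaller than the worst-case factor of both the exact BB method and the steepest descent method. As $\kappa\to\infty$, the ratio $\log\hat\rho/\log\rho$ tends to $10/9$.

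The same conclusions hold for the other BB stepsize, $\alpha_k=y_{k-1}^Ty_{k-1}/s_{k-1}^Ty_{k-1}$. It is the Rayleigh quotient of $A^{1/2}s_{k-1}$, so one applies our analysis to the vectors $A^{1/2}g_k$, as in Yang & Yuan (2026a, Lemma 1). The constants change by a factor of at most $\sqrt\kappa$.

The number $\frac9{10}$ in (1.4) is not claimed to be optimal. However, no more than a constant can be gained in Theorem 3.5. Li *et al.* (2026, Certificate 5.1) verified an attracting seven-cycle of the normalized iteration for a four-point spectrum with endpoints 1 and 4. Along this cycle, the stepsizes stay more than $0.0756$ away from the eigenvalues. Translate this spectrum so that $\lambda_1=3/(\kappa-1)$. For the open set of starting points attracted to the cycle, each sufficiently late step multiplies the first gradient component by at least
$$\frac{0.075}{0.075+\lambda_1}=\frac{\kappa-1}{\kappa+39}.$$
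Hence, for every $\kappa>1$, the number $\frac9{10}$ cannot be replaced in Theorem 3.5 by one smaller than $\frac1{20}$.

Finally, we point out two limitations. The constant $\sigma_0$ is absolute, but it comes from continuity arguments and we have not computed it. Also, for exact stepsizes we have not proved that $\limsup\|g_k\|^{1/k}\le\hat\rho$ for almost every starting point. By Theorem 3.4, this would follow if the starting points whose stepsizes come exponentially close to $\mathcal M$ infinitely often formed a null set. We do not know whether they do.
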